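# A Sharp Convergence Threshold and NP-Hardness for the Kronecker-Structured Sparse Inverse Cholesky Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kronecker-structured sparse inverse Cholesky (KSIC) projection of Zhan and Katzfuss approximates the covariance of an order-$K$ tensor with $p$ entries by minimizing a Kullback–Leibler (KL) divergence. It is computed by block coordinate descent (BCD), whose cost is linear in $p$ if a bounded number of sweeps suffices. We identify the degree of non-separability at which BCD stops being reliable. Suppose the target lies between a separable covariance and $\kappa$ times that covariance. If $\kappa<\kappa_K=1+\sqrt{2K/(K-1)}$, the projection is unique, and BCD converges from any start at a geometric rate independent of the dimensions, sparsity patterns, and marginal covariances. For every $\kappa>\kappa_K$ and all large mode dimensions, there are targets on which BCD, with one neighbor per mode and identity initialization, stays $\Omega(p)$ above the optimum.

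We also prove lower bounds for arbitrary algorithms. For square matrix data, banded patterns of fixed positive widths, and polynomially conditioned targets, approximating the optimal divergence within $p\log p$ is NP-hard, while one sweep achieves $O(p\log p)$. If one band has width at least two, it is NP-hard to distinguish an optimum below $p^{1/2+\epsilon}$ from one above $p\log p$. Below $p^{1/2}$, polynomially many arithmetic operations give a constant-factor approximation, up to an arbitrarily small additive error.

## 1 Introduction

### 1.1 Covariance Projection for Multi-Way Data

Climate fields and brain images are often tensors whose total dimension $p=\prod_{k=1}^Kp_k$ is too large for a dense covariance matrix. Two remedies are common. Kronecker models assign one covariance factor to each mode (Dutilleul, 1999). Sparse inverse Cholesky (SIC) models regress each variable on a few neighbors (Vecchia, 1988).

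Zhan and Katzfuss (2026) combine the two by projecting a target covariance, which need not be separable, onto Kronecker products of SIC factors. Their nonparametric estimator projects the empirical covariance, and their parametric estimator computes a projection at every likelihood evaluation. Both therefore depend on an optimizer finding the projection.

Their BCD algorithm costs $O(Kp)$ per sweep for bounded conditioning sets. Their overall cost bounds (Propositions 3 and 4) assume that the number of sweeps does not grow with $p$. They prove that one sweep suffices for an exactly separable target, and otherwise support the assumption by experiments. We ask how far beyond separability a guarantee can extend, and how much better another algorithm could do.

### 1.2 Limitations of Existing Computational Guarantees

Each ingredient of KSIC is tractable alone. The *SIC projection* has a closed form (Schäfer et al., 2021). The *dense Kronecker objective* is geodesically convex (Wiesel, 2012), which underlies the convergence and sample-size theory of Franks et al. (2021); see also He and Cheng (2026). For two modes and a positive definite target, its flip-flop iteration contracts Hilbert's projective metric (Georgiou and Pavon, 2015). These arguments do not carry over to KSIC, because sparse Cholesky models are generally not geodesically convex.

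The closest analogue of our threshold comes from *low-rank matrix recovery*. There, condition number $3$ is the sharp limit for excluding spurious local minima (Zhang et al., 2019; Zhang, 2022). We borrow from that work the question of finding the best-conditioned counterexample, and the same constant appears here when $K=2$. Those theorems concern unconstrained symmetric factorizations of a convex problem assumed to have a low-rank solution. KSIC has $K$ constrained factors, and we make no such assumption.

On the negative side, constrained Gaussian likelihoods can be multimodal (Drton and Richardson, 2004), and *optimization over rank-one tensors* is NP-hard in general (Ling et al., 2009; Hillar and Lim, 2013). Those hardness results use unstructured vectors of growing dimension. They do not cover a likelihood in which each column has only one or two regression coefficients.

### 1.3 Limits of the KSIC Projection

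This article makes three contributions.

1. **A sharp convergence threshold.** BCD converges globally at a dimension-free rate when the target is within a factor $\kappa<\kappa_K$ of a separable covariance (Theorem 1). For every order $K\ge2$, the constant $\kappa_K$ cannot be increased (Theorem 2).

2. **Hardness of approximation.** For two modes with banded patterns of any fixed positive widths, the optimal divergence is NP-hard to approximate within $p\log p$ on polynomially conditioned targets. If one width is at least two, finding a good fit stays hard even when the optimum is at most $p^{1/2+\epsilon}$ (Theorem 3).

3. **Matching upper bounds.** For square matrix data and polynomially conditioned targets, simple procedures attain both the order $p\log p$ and the exponent $1/2$ (Propositions 1 and 2).

Section 2 reviews the projection and defines our measure of non-separability. Section 3 states and discusses the results, and Section 4 concludes. Appendix A contains the proofs.

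## 2 Preliminaries and Background

### 2.1 The KSIC Projection and Block Coordinate Descent

Let $K\ge2$. In mode $k$, index $i$ has a conditioning set $s_i^k\subset\{i+1,\dots,p_k\}$ of size at most $m_k$. Let $\mathcal S_k$ be the space of $p_k\times p_k$ matrices whose $i$th column is supported on $\{i\}\cup s_i^k$. A *band of width $m$* has $s_i^k=\{i+1,\dots,\min(i+m,p_k)\}$. It is the nearest-neighbor pattern for ordered points on a line.

The KSIC manifold consists of the matrices $L=\bigotimes_kL_k$ with $L_k\in\mathcal S_k$ and positive diagonals. The KSIC projection of a target $\Sigma\succeq0$ minimizes
$$f(L)=\frac1p\big\{\operatorname{tr}(L^\top\Sigma L)-2\log\det L\big\}$$
over this manifold. We call $\mathcal E(L)=\frac p2\{f(L)-\inf f\}$ the *excess* of $L$.

Write $\mathrm{KL}(A\,\|\,B)$ for the divergence between centered Gaussians with covariances $A$ and $B$. For $\Sigma\succ0$, put $\mathrm{KL}(L)=\mathrm{KL}(\Sigma\,\|\,(LL^\top)^{-1})$ and let $\mathrm{KL}^*$ be its minimum. Then $\mathcal E(L)=\mathrm{KL}(L)-\mathrm{KL}^*$.

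A *block update* minimizes $f$ exactly over one factor. It amounts to a closed-form SIC projection $\Pi(\cdot,\mathcal S_k)$ (Zhan and Katzfuss, 2026, Proposition 1). A *sweep* of BCD updates $L_1,\dots,L_K$ in turn. With full conditioning sets, BCD is the flip-flop algorithm.

### 2.2 Measuring Non-Separability

A *stencil* is an index set $\mathcal T=\prod_k(\{i_k\}\cup s^k_{i_k})$, the support allowed for one column of $L$. We call $\Sigma$ **$\kappa$-separable** if some positive definite $\Gamma=\bigotimes_k\Gamma_k$ satisfies
$$\Gamma_{\mathcal T\mathcal T}\preceq\Sigma_{\mathcal T\mathcal T}\preceq\kappa\,\Gamma_{\mathcal T\mathcal T}\qquad\text{for every stencil }\mathcal T.\tag{1}$$
The global condition $\Gamma\preceq\Sigma\preceq\kappa\Gamma$ implies (1) for all patterns. The factors $\Gamma_k$ may be arbitrarily ill-conditioned and need not have sparse inverses. Because (1) is local, it can also hold for a singular target.

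## 3 Computing the KSIC Projection

### 3.1 Global Convergence Below the Threshold

Define
$$\kappa_K=1+\sqrt{\frac{2K}{K-1}}.$$
Thus $\kappa_2=3$, $\kappa_3=1+\sqrt3$, and $\kappa_K$ decreases to $1+\sqrt2$.

**Theorem 1 (Global Convergence).** *Let the dimensions and patterns be arbitrary, and let $\Sigma$ be $\kappa$-separable with $\kappa<\kappa_K$. Then the KSIC projection exists and is the only point left unchanged by every block update. From any initialization, the iterate after $t\ge1$ sweeps satisfies*
$$\mathcal E(L^{(t)})\le C\,p\,\exp\{-c\,(\kappa_K-\kappa)\,t\},$$
*where $c,C>0$ depend only on $K$.*

For fixed $K$ and $\kappa$, an excess of $\epsilon$ per coordinate takes $O(\log(1/\epsilon))$ sweeps. With bounded conditioning sets, the total cost is $O(p\log(1/\epsilon))$, so the fixed-iteration assumption is justified in this range. The theorem also covers the nonparametric estimator at sample sizes far below $p$.

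**Corollary 1.** *Let $\Sigma$ be as in Theorem 1, and let $\Sigma_{\rm emp}$ be the empirical covariance of $n$ independent draws from $\mathcal N(0,\Sigma)$. There is an absolute constant $C$ such that, if $0<\alpha<1$ and*
$$n\ge C(\kappa_K-\kappa)^{-2}\Big\{\prod_k(m_k+1)+\log(2p/\alpha)\Big\},$$
*then with probability at least $1-\alpha$ the conclusions of Theorem 1 hold for $\Sigma_{\rm emp}$, with $c$ halved.*

### 3.2 Failure Above the Threshold

**Theorem 2 (Sharpness of the Threshold).** *For every $K\ge2$ and $\kappa>\kappa_K$, there are $c>0$ and $p_0$ with the following property. Suppose all $p_k\ge p_0$ and every pattern is a band of width one. Then there are a separable $\Gamma\succ0$ and a target with $\Gamma\preceq\Sigma\preceq\kappa\Gamma$ such that:*

*(a) the objective has a local minimizer with excess at least $cp$;*

*(b) BCD started from identity factors has $\mathcal E(L^{(t)})\ge cp$ for all $t\ge1$.*

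*Both conclusions persist on an open neighborhood of $\Sigma$.*

The identity is the default initialization of Zhan and Katzfuss (2026). Our target is an ill-conditioned separable matrix plus a single rank-one term. Its marginal factors resemble a smooth process observed at tightly clustered sites, so nearly all local regressions face the same two-well objective. BCD sends them all into the shallower well.

### 3.3 Hardness of Approximation

Theorem 2 leaves room for better initializations or other optimizers. The next result limits all of them. Targets are given explicitly as rational matrices.

**Theorem 3 (Hardness).** *Let $K=2$ and $p_1=p_2$, and let the patterns be bands of fixed widths $m_1\ge m_2\ge1$. There is a constant $C$, depending only on $m_1$, such that the following problems are NP-hard for positive definite targets with condition number at most $p^C$:*

*(a) approximating $\mathrm{KL}^*$ within additive error $p\log p$;*

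*(b) when $m_1\ge2$, and for any fixed $\epsilon\in(0,1/2)$, distinguishing $\mathrm{KL}^*\le p^{1/2+\epsilon}$ from $\mathrm{KL}^*\ge p\log p$.*

Since $\mathrm{KL}(L)$ can be evaluated efficiently, the theorem also constrains algorithms that return a factor. Suppose in (b) that a model with divergence $p^{-1/2+\epsilon}$ per coordinate is promised to exist. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can always find one with even bounded divergence per coordinate.

The reduction treats a column with $m$ neighbors as a filter, which can annihilate any $m$ of $m+1$ given geometric sequences but not all of them. In the first mode, the surviving sequence selects a literal of a clause. In the second, it selects a truth value.

### 3.4 Matching Upper Bounds

**Proposition 1.** *If $\Sigma$ is $\kappa$-separable for some $\kappa\ge1$, then one sweep from any initialization gives $\mathcal E(L^{(1)})\le\frac12Kp\log\kappa$.*

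For the targets in Theorem 3, taking $\Gamma$ proportional to the identity gives excess $O(p\log p)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm improves on the worst-case excess of a single sweep by more than a constant factor.

When the optimum is small, it is enough to fit a dense Kronecker model and then sparsify it.

**Proposition 2.** *Let $K=2$, let the patterns be arbitrary, and let $\Sigma\succ0$ have condition number $\chi$. Suppose $\mathrm{KL}^*\le\min(p_1,p_2)$, and let $0<\zeta\le1$. After $O(\chi\log(2p\chi/\zeta))$ sweeps, the dense flip-flop algorithm returns a covariance $\Gamma_1\otimes\Gamma_2$ such that*
$$\hat L=\Pi(\Gamma_1,\mathcal S_1)\otimes\Pi(\Gamma_2,\mathcal S_2)\qquad\text{satisfies}\qquad\mathrm{KL}(\hat L)\le C(\mathrm{KL}^*+\zeta),$$
*where $C$ is an absolute constant.*

In the setting of Theorem 3, this takes polynomially many arithmetic operations, counting square roots. It applies whenever $\mathrm{KL}^*\le p^{1/2}$, which matches the exponent in Theorem 3(b). Moreover, the better of the two procedures above always achieves $O(\sqrt p\log p)\,\mathrm{KL}^*+O(\zeta)$. For $m_1\ge2$, Theorem 3(b) shows that replacing this factor by $p^{1/2-\epsilon}$ is NP-hard.

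## 4 Conclusions

The KSIC projection combines two tractable approximations but is NP-hard to approximate in general. BCD is nevertheless reliable on an explicit neighborhood of the separable covariances, and $\kappa_K$ is the sharp limit of that guarantee. Our lower bounds concern worst-case targets and are consistent with the rapid convergence observed by Zhan and Katzfuss (2026).

Two questions remain. We do not determine the convergence rate at $\kappa=\kappa_K$. Also, the hardness proof uses condition numbers that grow polynomially with $p$, so the complexity for a fixed $\kappa>\kappa_K$ is open.

## A Proofs of Main Results

### A.1 Proofs of Proposition 1, Theorem 1, and Corollary 1

We first recast the projection as minimizing a quadratic form over rank-one tensors. Take $\Gamma$ from (1), and give $\mathcal S_k$ the inner product $\langle A,B\rangle=\operatorname{tr}(A^\top\Gamma_kB)/p_k$, with norm $|\cdot|$. On $\bigotimes_k\mathcal S_k$, define $Q(A,B)=\operatorname{tr}(A^\top\Sigma B)/p$ and $Q(A)=Q(A,A)$. Every column of such an $A$ is supported on a stencil, so (1) gives $I\preceq Q\preceq\kappa I$.

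Let $\mathcal C_k\subset\mathcal S_k$ consist of the matrices with positive diagonal and determinant at least one. This set is closed and convex, and it excludes zero. Put $\Phi(a)=Q(\bigotimes_ka_k)$ for $a\in\prod_k\mathcal C_k$.

A minimizer of $\Phi$ in any block has determinant one. For factors of determinant one, $\min_{s>0}f(s\bigotimes_ka_k)=1+\log\Phi(a)$. Every block update optimizes the overall scale. Hence, after normalizing determinants, BCD is cyclic exact minimization of $\Phi$, and after each update
$$\mathcal E=\tfrac p2\log(\Phi/\Phi^*),\qquad\Phi^*=\min\Phi.\tag{2}$$

Rescale each $\mathcal C_k$ so that its shortest element has norm one. This multiplies $\Phi$ by a constant. Since $\Phi(a)\ge\prod_k|a_k|^2$, the minimum is attained and $\Phi^*\ge1$.

*Proof of Proposition 1.* After updating block $k$, comparison with the shortest element of $\mathcal C_k$ gives
$$\prod_l|a_l|^2\le\Phi(a)\le\kappa\prod_{l\ne k}|a_l|^2.$$
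Thus, from the end of the first sweep onward,
$$1\le|a_k|^2\le\kappa\ \text{ for all }k,\qquad\Phi(a)\le\kappa^K.\tag{3}$$
Now apply (2). ∎

**Lemma 1.** *Let $Q$ be a quadratic form on a tensor product of $K$ Euclidean spaces, with $I\preceq Q\preceq\kappa I$ and $\kappa<\kappa_K$. In each space, let $P_k$ be an affine hyperplane not containing zero. Then $\Phi(a)=Q(\bigotimes_ka_k)$ has exactly one critical point on $\prod_kP_k$, its global minimizer.*

*Proof.* We show that the Hessian is positive definite at every critical point $a$. Rescale the hyperplanes so that $|a_k|=1$, and put $x=\bigotimes_ka_k$ and $q=Q(x)$.

Write a nonzero tangent direction as $\dot a_k=d_k+s_ka_k$ with $d_k\perp a_k$. Some $d_k$ is nonzero, because $a_k$ is not tangent to $P_k$. Normalize so that $\sum_k|d_k|^2=1$. Let $y_k$ be $x$ with $a_k$ replaced by $d_k$, and let $z_{kl}$ be $x$ with both $a_k,a_l$ replaced by $d_k,d_l$. Set
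$$y=\sum_ky_k,\quad z=\sum_{k<l}z_{kl},\quad s=\sum_ks_k,\quad e=\sum_{k<l}s_ks_l,\quad\theta=1-\frac1K.$$
The tensors $x,y,z$ are orthogonal, and $|y|=1$. Cauchy–Schwarz gives $|z|^2\le\theta/2$ and $2e\le\theta s^2$.

We have
$$\bigotimes_k(a_k+t\dot a_k)=x+t(y+sx)+t^2\Big\{z+\sum_k(s-s_k)y_k+ex\Big\}+O(t^3).$$
Criticality in block $k$ gives $Q(x,y_k)=-s_kq$. The coefficient of $t^2$ in $\Phi(a+t\dot a)$ is therefore
$$H=Q(y)+2Q(x,z)-q(s^2+2e)\ \ge\ Q(y)+2Q(x,z)-(1+\theta)\frac{Q(x,y)^2}{q}.\tag{4}$$

Let $M=Q-I$ and $\eta=\kappa-1$, so that $0\preceq M\preceq\eta I$. Put $r=M(x)$, $\alpha=M(x,y)$ and $\beta=M(x,z)/|z|$, with $\beta=0$ if $z=0$. Bessel's inequality gives $r^2+\alpha^2+\beta^2\le|Mx|^2\le\eta r$. Hence $\alpha^2+\beta^2\le\eta^2/4$.

Also $q=1+r\ge1$ and $\alpha^2\le rM(y)$, so $Q(y)\ge1+\alpha^2/q$. Finally, $2|\beta||z|\le\frac12+\theta\beta^2$. Substitution in (4) yields
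$$H\ge\tfrac12-\theta(\alpha^2+\beta^2)\ge\tfrac12-\tfrac14\theta\eta^2>0,$$
where the last inequality is exactly $\kappa<\kappa_K$.

The function $\Phi$ is coercive on $\prod_kP_k$. Each trajectory of its gradient flow therefore accumulates at a critical point. That point is a nondegenerate minimum, so it attracts the trajectory. The basins of attraction are open, disjoint, and cover a connected space. There is thus only one basin. ∎

For nonzero factors $a_1,\dots,a_K$ and $x=\bigotimes_ka_k$, define $n_k(a)\in\mathcal S_k$ by
$$\langle n_k(a),v\rangle=Q(x,\ a_1\otimes\cdots\otimes v\otimes\cdots\otimes a_K)/\Phi(a),$$
with $v$ in position $k$. Then $\langle n_k(a),a_k\rangle=1$. If $a_k$ is optimal in its block, convexity gives
$$\langle n_k(a),v\rangle\ge1\qquad\text{for all }v\in\mathcal C_k.\tag{5}$$

**Lemma 2.** *Let $\kappa<\kappa_K$ and $\varepsilon=(1-\kappa/\kappa_K)/2$. For $a,b\in\prod_k\mathcal C_k$, put $\rho_k=\langle n_k(a),b_k\rangle$. Let $\sigma$ be the distance from $\bigotimes_kb_k$ to the line spanned by $x=\bigotimes_ka_k$. Then*
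$$\Phi(a)\prod_k\rho_k^2\le\Phi(b)-\varepsilon\sigma^2.$$

*Proof.* Define $Q'(w)=Q(w)-\varepsilon\min_sQ(w-sx)$. This quadratic form satisfies $(1-\varepsilon)I\preceq Q'\preceq\kappa I$ and $Q'(x,\cdot)=Q(x,\cdot)$. Since $\kappa/(1-\varepsilon)<\kappa_K$, Lemma 1 applies to a multiple of $Q'$.

The point $a$ is critical for $Q'$ on the hyperplanes $P_k=\{v:\langle n_k(a),v\rangle=1\}$, so it is the global minimizer there. If all $\rho_k\ne0$, then $b_k/\rho_k\in P_k$, which gives
$$\Phi(a)\prod_k\rho_k^2\le Q'\Big(\bigotimes_kb_k\Big).$$
This inequality is trivial if some $\rho_k=0$. Its right side is at most $\Phi(b)-\varepsilon\sigma^2$, because $Q\succeq I$. ∎

*Proof of Theorem 1.* Let $b$ minimize $\Phi$. If $a$ is optimal in every block, then (5) and Lemma 2 give $\Phi(a)\le\Phi^*-\varepsilon\sigma^2$. Thus $\sigma=0$, and $a,b$ define the same KSIC factor. This proves the first assertion.

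Now consider any sweep after the first, going from $a^-$ to $a$. Let $a^{(k)}$ be the iterate just after update $k$, and put $\Delta=\Phi(a^-)-\Phi(a)$. Below, $C_1,C_2,C_3$ depend only on $K$.

Update $k$ minimizes a convex quadratic over a convex set. Since $Q\succeq I$ and the other factors have norm at least one, it decreases $\Phi$ by at least $|a_k-a_k^-|^2$. Hence $\sum_k|a_k-a_k^-|^2\le\Delta$.

On the set described by (3), the numerator and denominator of $n_k$ are bounded and Lipschitz, with constants depending only on $K$ because $\kappa<3$. The denominator is at least one. Consequently
$$|n_k(a)-n_k(a^{(k)})|\le C_1\sqrt\Delta.$$
This difference is orthogonal to $a_k$, since both vectors have inner product one with it.

Projecting onto $a_k^\perp$ in mode $k$, and using $|b_l|\ge1$, shows that $b_k$ is within distance $\sigma$ of the line spanned by $a_k$. Applying (5) at $a^{(k)}$ now gives $\rho_k\ge1-C_1\sigma\sqrt\Delta$. Therefore $\prod_k\rho_k^2\ge1-2KC_1\sigma\sqrt\Delta$, a bound that is trivial when its right side is negative.

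By Lemma 2 and (3),
$$\Phi(a)-\Phi^*\le C_2\sigma\sqrt\Delta-\varepsilon\sigma^2\le C_3\Delta/\varepsilon.$$
Each sweep thus divides $\Phi-\Phi^*$ by at least $1+\varepsilon/C_3$. This gap is at most $3^K$ after the first sweep, and (2) gives $\mathcal E\le\frac p2(\Phi-\Phi^*)$. The stated rate follows. ∎

*Proof of Corollary 1.* Each stencil has at most $b=\prod_k(m_k+1)$ elements. The singular values of an $n\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

Set $\zeta=\{\sqrt b+\sqrt{2\log(2p/\alpha)}\}/\sqrt n$. A union bound over the $p$ stencils shows that, with probability at least $1-\alpha$,
$$(1-\zeta)^2\Sigma_{\mathcal T\mathcal T}\preceq(\Sigma_{\rm emp})_{\mathcal T\mathcal T}\preceq(1+\zeta)^2\Sigma_{\mathcal T\mathcal T}\qquad\text{for all }\mathcal T.$$
For large enough $C$, this makes $\Sigma_{\rm emp}$ a $(\kappa+\kappa_K)/2$-separable target. ∎

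### A.2 Proof of Theorem 2

**Part 1: A polynomial with two unequal wells.** Let $\gamma=\binom K2^{-1/2}$, so that $K\gamma=\kappa_K-1$. Choose $\eta$ with $K\gamma<\eta<\min(\kappa-1,2K\gamma)$. For $u\in\mathbb R^K$, put $S(u)=\sum_ku_k$, $T(u)=\sum_{k<l}u_ku_l$, and
$$\phi(u)=\prod_k(1+u_k^2)+\frac\eta2\{1-\tau S(u)-\gamma T(u)\}^2,\qquad\phi_0=\phi(0)=1+\frac\eta2.$$
This function is coercive and is a strictly convex quadratic in each coordinate.

When $\tau=0$,
$$\phi(s,\dots,s)=\phi_0+(K-\eta/\gamma)s^2+O(s^4),$$
and the quadratic coefficient is negative. We may therefore fix $\tau>0$ so small that
$$\phi_-:=\min_{S(u)\le0}\phi(u)<\phi_0\qquad\text{and}\qquad\eta(1+K\tau^2/2)\le\kappa-1.$$

If $S(u)=0$, then $T(u)=-|u|^2/2$, and so $\phi(u)\ge\phi_0$. Thus a point $u^-$ attaining $\phi_-$ has $S(u^-)<0$. It is a local minimizer, and hence minimizes $\phi$ in each coordinate separately.

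Since $1+|u^-|^2\le\phi_-<\phi_0$, we have
$$\gamma T(u^-)\le\frac{\gamma(K-1)}2|u^-|^2=\frac{|u^-|^2}{K\gamma}<\frac{\eta}{2K\gamma}<1.$$
Both $1-\gamma T(u^-)$ and $-\tau S(u^-)$ are therefore positive. Reversing the sign of $u^-$ strictly reduces the squared term, so
$$\phi_+:=\phi(-u^-)<\phi_-<\phi_0.\tag{6}$$

**Part 2: The target.** Let $e_1,e_2$ be the first two coordinate vectors in each $\mathbb R^{p_k}$. Define $r\in\bigotimes_k\operatorname{span}(e_1,e_2)$ by
$$\Big\langle r,\bigotimes_k(e_1+u_ke_2)\Big\rangle=\sqrt{\eta/2}\,\{1-\tau S(u)-\gamma T(u)\}.$$
Then $|r|^2=\eta(1+K\tau^2/2)\le\kappa-1$. The quadratic form $G=I+rr^\top$ satisfies $G(\bigotimes_k(e_1+u_ke_2))=\phi(u)$.

Below, $o(1)$ refers to $\min_kp_k\to\infty$ and is uniform in the indices and in $L$. In $\mathbb R^{p_k}$, start with
$$v_{k1}=p_k(e_1+u_k^-e_2),\qquad v_{ki}=e_2+\frac{e_1}{i\,p_k}\quad(2\le i\le p_k).$$
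For large $p_k$, any two consecutive vectors span $\operatorname{span}(e_1,e_2)$. Perturb them to be linearly independent, moving each vector and each of these planes by at most $1/p_k$. Let $V_k$ have the resulting columns, and set
$$V=\bigotimes_kV_k,\qquad\Gamma=V^\top V,\qquad\Sigma=V^\top GV.$$
Then $\Gamma$ is separable and $\Gamma\preceq\Sigma\preceq\kappa\Gamma$.

For $i<p_k$, the span of $v_{ki},v_{k,i+1}$ has an orthonormal basis $g_{ki}=e_1+o(1)$, $h_{ki}=e_2+o(1)$, with $h_{ki}$ parallel to $v_{k,i+1}$. Column $i$ of $A_k=V_kL_k$ can thus be written as
$$a_{ki}=\alpha_{ki}(g_{ki}+u_{ki}h_{ki}),$$
where $\alpha_{ki}$ is a fixed nonzero multiple of $(L_k)_{ii}$ and $u_{ki}$ ranges freely over $\mathbb R$. The last column is $\alpha_{kp_k}$ times a fixed unit vector.

For a cell $\mathbf i=(i_1,\dots,i_k,\dots,i_K)$, put $\alpha_{\mathbf i}=\prod_k\alpha_{ki_k}$. Up to an additive constant, $f$ equals
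$$F=\frac1p\sum_{\mathbf i}\Big\{G\Big(\bigotimes_ka_{ki_k}\Big)-\log\alpha_{\mathbf i}^2\Big\}.$$
Each summand is at least $\alpha_{\mathbf i}^2-\log\alpha_{\mathbf i}^2\ge1$. Call a cell *interior* if all $i_k<p_k$. Interior cells form a fraction $1-o(1)$ of all cells, and for them
$$G\Big(\bigotimes_ka_{ki_k}\Big)=(1+o(1))\,\alpha_{\mathbf i}^2\,\phi(u_{1i_1},\dots,u_{Ki_K}).\tag{7}$$

Define $\bar u_k=\sum_{i<p_k}\alpha_{ki}^2u_{ki}\big/\sum_{i<p_k}\alpha_{ki}^2$, a continuous function of $L$. Let $\omega$ be the mean of $\alpha_{\mathbf i}^2$ over interior cells. The weights $\alpha_{\mathbf i}^2$ have product form, so Jensen's inequality applies to $\phi$ one coordinate at a time. It also applies to $-\log$. The mean interior summand is therefore at least $(1-o(1))\omega\phi(\bar u)-\log\omega$. Minimizing over $\omega$ gives
$$F\ge(1-o(1))\{1+\log\phi(\bar u)\}\qquad\text{for every }L.\tag{8}$$

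For a fixed $u$, say that factor $k$ has *type $u_k$* if, after rescaling it, $u_{ki}=u_k+o(1)$ and $\alpha_{ki}^2=1+o(1)$ for all $i<p_k$, while $\alpha_{kp_k}^2$ is bounded away from zero and infinity. If every factor has type $u_k$ and the overall scale is optimal, then (7) gives
$$F=1+\log\phi(u)+o(1).\tag{9}$$
In particular, $\inf F\le1+\log\phi_++o(1)$.

**Part 3: The first sweep enters the shallower well.** Let $w_k$ be the unit vector along $e_1+u_k^-e_2$. Call factor $k$ *aligned* if
$$A_kA_k^\top/\|A_k\|_F^2=w_kw_k^\top+o(1)\qquad\text{in trace norm}.$$
A factor of type $u_k^-$ is aligned. So is $L_k=I$, because $|v_{k1}|^2$ has order $p_k^2$, while the other squared column norms sum to $O(p_k)$.

Suppose all factors other than $k$ are aligned. In update $k$, each column $a$ minimizes $\lambda q(a)-\log\alpha^2$, where $\lambda>0$ is common to all columns and
$$q(a)=(1+o(1))\,G(w_1\otimes\cdots\otimes a\otimes\cdots\otimes w_K).$$
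For $i<p_k$, this is a fixed multiple of $(1+o(1))\alpha_{ki}^2\,\phi(u_1^-,\dots,u_{ki},\dots,u_K^-)$. By Part 1, the minimizer has $u_{ki}=u_k^-+o(1)$, and the values $\alpha_{ki}^2$ agree up to a factor $1+o(1)$. The last column has comparable scale, since $I\preceq G\preceq\kappa I$. The updated factor thus has type $u_k^-$.

By induction on $k$ and (9), the first sweep ends with $S(\bar u)<0$ and $F=1+\log\phi_-+o(1)$.

**Part 4: The iterates cannot leave.** Join the old and new factor in any later update by a line segment. The function $F$ is convex along this segment, so it never exceeds its initial value. By (8), any point with $S(\bar u)=0$ has $F\ge1+\log\phi_0-o(1)$. By (6), the segment contains no such point once $p_0$ is large.

Hence $S(\bar u)<0$ at all later iterates, and (8) gives $F\ge1+\log\phi_--o(1)$. This proves (b) with $c=\frac14\log(\phi_-/\phi_+)$.

Since $\Sigma\succ0$, the sublevel sets of $F$ on the KSIC manifold are compact. Thus $F$ attains a minimum on $\{S(\bar u)\le0\}$. The same bounds show that a minimizer has $S(\bar u)<0$ and excess at least $cp$, which proves (a). All the estimates tolerate an $o(1)$ perturbation of $G$ in operator norm, so they hold on a neighborhood of $\Sigma$. ∎

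### A.3 Proof of Theorem 3

**Part 1: The construction.** Write $m=m_1$. Consider a Boolean formula in conjunctive normal form with $N$ variables, each occurring in at most $B$ clauses. Every clause has $m+1$ literals, with repetitions allowed. Literal $t\in\{0,\dots,m\}$ of clause $c$ is true when variable $j(c,t)$ equals $b(c,t)\in\{0,1\}$. Let $\nu BN$ be the minimum number of unsatisfied clauses.

Fix integers $D\ge1$ and $R>8m+1$, and put $g=N^D$. Asymptotic notation refers to $N\to\infty$ with $m,B,D,R$ fixed.

Divide mode 1 into $BN$ consecutive blocks of length $g$. Assign one block to each clause and leave the rest unused. Divide mode 2 into $N$ blocks of length $Bg$, one per variable. Thus $p_1=p_2=BNg$ and $N\le p^{1/(2D)}$.

Let $J$ denote the matrix with ones on the first subdiagonal. Let $L_k^0$ be block diagonal with blocks $(I-J)^{m_k}$, and set $\Gamma=\bigotimes_{k=1}^2(L_k^0L_k^{0\top})^{-1}$. Since $\|I-J\|\le2$ and $\|(I-J)^{-1}\|\le\sqrt p$,
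$$\det\Gamma=1,\qquad4^{-2m}I\preceq\Gamma\preceq p^{2m}I.$$

Put $\delta=p^{-2}$ and $z_t=1-t\delta$. For a block $a$ of length $\ell$ in mode $k$, let $\xi^k_{a,t}$ equal $(z_t^{\ell-1},\dots,z_t,1)^\top$ on that block and zero elsewhere. For large $N$, its nonzero entries lie in $[1/2,1]$. Define
$$\Sigma=\Gamma+p^R\sum_c\ \sum_{t=0}^{m_1}\ \sum_{\substack{0\le s\le m_2\\ s\ne b(c,t)}}w_{cts}w_{cts}^\top,\qquad w_{cts}=\xi^1_{c,t}\otimes\xi^2_{j(c,t),s}.\tag{10}$$

This rational matrix can be computed in time polynomial in $N$. The sum has $O(N)$ terms, each with $|w_{cts}|^2\le Bg^2$. For large $N$, it follows that $\|\Sigma\|\le p^{R+1}$, that the condition number is at most $p^{R+2}$, and that
$$0\le\log\det\Sigma=O(N\log p).\tag{11}$$

**Lemma 3.** *For large $N$, the target (10) satisfies*
$$\Big\{\nu(R-8m-1)-\frac1{2D}-o(1)\Big\}\,p\log p\ \le\ 2\,\mathrm{KL}^*\ \le\ \Big(\nu+\frac{2m}g\Big)(R+2)\,p\log p+1.$$

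*Proof.* Write the columns of $L_1$ and $L_2$ as $\alpha_iu_i$ and $\beta_lv_l$, where $u_i$ and $v_l$ have diagonal entry one. Put $\omega_{il}=\alpha_i^2\beta_l^2$ and $V_{il}=(u_i\otimes v_l)^\top\Sigma(u_i\otimes v_l)$. Then
$$2\,\mathrm{KL}(L)+\log\det\Sigma=\sum_{i,l}(\omega_{il}V_{il}-\log\omega_{il}-1).\tag{12}$$
The contribution of $\Gamma$ to $V_{il}$ is $|(L_1^0)^{-1}u_i|^2\,|(L_2^0)^{-1}v_l|^2$. It is at least one, because the $L_k^0$ are unit lower triangular. Every summand in (12) is therefore nonnegative.

Call a column of mode $k$ *regular* if it is not among the last $m_k$ in its block. A regular column is supported within its block. At position $h$ in a block $a$ of length $\ell$, its normalized version has inner product
$$z_t^{\ell-h-m_k}\,\psi(z_t)\tag{13}$$
with $\xi^k_{a,t}$. Here $\psi$ is the monic polynomial of degree $m_k$ whose coefficients are the column's entries.

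*Upper bound.* Take an optimal assignment $\sigma$. Choose a true literal $t_c$ in each satisfied clause, and put $t_c=0$ for the other blocks of mode 1. Take the normalized columns from the blocks
$$\prod_{\substack{0\le t\le m_1\\t\ne t_c}}(I-z_tJ)\quad\text{in mode 1},\qquad\prod_{\substack{0\le s\le m_2\\s\ne\sigma_j}}(I-z_sJ)\quad\text{in mode 2}.$$
Call a column *bad* if it is not regular or belongs to an unsatisfied clause. The fractions of bad columns in the two modes sum to at most $\nu+2m/g$.

Suppose neither $i$ nor $l$ is bad. By (13), $u_i\otimes v_l$ is orthogonal to every $w_{cts}$. Indeed, when the supports meet, either $t\ne t_c$ or $s\ne b(c,t_c)=\sigma_{j(c,t_c)}$. Also $\|(I-J)^{-1}(I-z_tJ)\|\le1+m\delta\sqrt p$. Hence
$$V_{il}\le(1+m\delta\sqrt p)^{4m}\le1+1/p.$$
For every pair $(i,l)$, we have $V_{il}\le4^{2m}\|\Sigma\|\le p^{R+2}$.

Give bad columns squared scale $p^{-(R+2)}$, and the others scale one. Then $\sum(\omega_{il}V_{il}-1)\le1$ and $-\sum\log\omega_{il}\le(\nu+2m/g)(R+2)p\log p$. The upper bound follows from (11) and (12).

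*Lower bound.* Let $L$ be arbitrary. Fix one regular position within the blocks of mode 1 and one within the blocks of mode 2. These select a $BN\times N$ subarray of summands in (12), which we index by blocks $(c,j)$.

The $m_k$th finite difference of a monic polynomial of degree $m_k$, at spacing $\delta$, has magnitude $m_k!\,\delta^{m_k}$. Thus each selected column has an index $t\in\{0,\dots,m_k\}$ with
$$|\psi(z_t)|\ge m_k!\,(\delta/2)^{m_k}\ge\delta^m/2.$$
Call this index $t_c$ in mode 1 and $s_j$ in mode 2. Assign variable $j$ the value $s_j$ if $s_j\in\{0,1\}$, and zero otherwise.

At least $\nu BN$ clauses are unsatisfied. For each such clause put $\pi(c)=j(c,t_c)$. Its literal $t_c$ is false, so $s_{\pi(c)}\ne b(c,t_c)$, and the corresponding term occurs in (10). By (13),
$$V_{c,\pi(c)}\ge p^R(\delta^m/4)^4\ge p^{R-8m-1}.$$

Each variable has at most $B$ preimages under $\pi$. We can therefore extend $\pi$ to all $BN$ blocks so that each variable has exactly $B$ preimages. The product form of $\omega$ then gives $\sum_{c,j}\log\omega_{cj}=N\sum_c\log\omega_{c,\pi(c)}$. Dropping the terms $\omega_{cj}V_{cj}$ with $j\ne\pi(c)$, the subarray contributes at least
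$$\sum_c\big\{\omega_{c,\pi(c)}V_{c,\pi(c)}-N\log\omega_{c,\pi(c)}-N\big\}\ \ge\ N\sum_c\log\frac{V_{c,\pi(c)}}N.$$
This is at least $BN^2\{\nu(R-8m-1)\log p-\log N\}$.

The subarrays are disjoint and together contain $(1-o(1))p$ summands. Summing over them, and using (11) and $\log N\le(\log p)/(2D)$, proves the lower bound. ∎

**Part 2: The reductions.** We use Proposition 2.1.2 of Feige (1998). Consider formulas with three distinct variables per clause and each variable in exactly five clauses. For some constant $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma_0$ of the clauses.

For (b), repeat literals until each clause has $m+1\ge3$ of them, and take $B=5$. There are $5N/3$ clauses, so the two cases have $\nu=0$ and $\nu\ge\gamma_0/3$. Choose $D=\lceil1/\epsilon\rceil$ and $R=8m+1+\lceil12/\gamma_0\rceil$. In the first case, Lemma 3 gives
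$$\mathrm{KL}^*=O\big((p/g)\log p\big)=O(N\sqrt p\log p)\le p^{1/2+\epsilon}$$
for large $N$. In the second, it gives $2\,\mathrm{KL}^*\ge(7/2-o(1))\,p\log p$. This proves (b).

For (a), apply the gadget of Garey et al. (1976). Replace each clause $x\vee y\vee z$, using a new variable $w$, by the ten clauses
$$x,\quad y,\quad z,\quad w,\quad\bar x\vee\bar y,\quad\bar x\vee\bar z,\quad\bar y\vee\bar z,\quad x\vee\bar w,\quad y\vee\bar w,\quad z\vee\bar w.$$
The best choice of $w$ violates three of these if the original clause is true, and four otherwise.

If the original formula has $M$ clauses, the new one has $N=8M/5$ variables, each in at most $B=20$ clauses. Repeat literals to reach length $m+1\ge2$. The two cases now have $\nu=3/32$ and $\nu\ge(3+\gamma_0)/32$.

Take $D=1$. By Lemma 3, the values of $2\,\mathrm{KL}^*/(p\log p)$ in the two cases are separated by at least
$$\frac{3+\gamma_0}{32}(R-8m-1)-\frac3{32}(R+2)-\frac12-o(1).$$
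For a sufficiently large constant $R$, this exceeds $5$. An estimate of $\mathrm{KL}^*$ within $p\log p$ would then distinguish the cases, which proves (a). In both reductions, $R$ depends only on $m$. ∎

### A.4 Proof of Proposition 2

**Part 1: The dense fit.** Hilbert's projective distance between positive definite $A,B$ is the logarithm of the ratio of the extreme eigenvalues of $B^{-1}A$. Inversion preserves this distance. By Birkhoff's theorem, a positive linear map whose image has diameter $d_0$ contracts it by the factor $\tanh(d_0/4)$ (see Georgiou and Pavon, 2015, Theorem 1).

A flip-flop update applies a positive linear map to the other precision factor and then inverts. Every output of the linear map has condition number at most $\chi$. Thus $d_0\le2\log\chi$, and the contraction factor is at most $(\chi-1)/(\chi+1)$.

The dense optimum is a fixed point, and its divergence is at most $\mathrm{KL}^*$. An optimally scaled precision matrix at Hilbert distance $t$ from it has divergence at most $pt/2$ larger. After the stated number of sweeps, $\Gamma=\Gamma_1\otimes\Gamma_2$ therefore satisfies
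$$\mathrm{KL}(\Sigma\,\|\,\Gamma)\le\Delta:=\mathrm{KL}^*+\zeta\le2\min(p_1,p_2).$$

**Part 2: Sparsification.** All implied constants below are absolute. Let $\lambda_j$ be the eigenvalues of $B^{-1}A$, and put $h(\lambda)=\lambda-1-\log\lambda$. Then
$$d(A,B)^2:=\sum_j\log\cosh\big(\tfrac12\log\lambda_j\big)\le\tfrac12\sum_jh(\lambda_j)=\mathrm{KL}(A\,\|\,B).$$
The function $d$, the square root of the S-divergence, is a metric (Sra, 2016).

Suppose $A,B$ are separable and $d(A,B)^2=O(\Delta)$. The numbers $\frac12\log\lambda_j$ form a $p_1\times p_2$ array in which each entry equals its row mean plus its column mean minus the grand mean. Since $\Delta\le2\min(p_1,p_2)$, Jensen's inequality shows that all these means are $O(1)$. The $\lambda_j$ are therefore bounded away from zero and infinity. Consequently
$$\mathrm{KL}(A\,\|\,B)=O(\Delta),\qquad\sum_j(\lambda_j-1)^2=O(\Delta),\qquad\max_j\lambda_j=O(1).\tag{14}$$

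Let $\Gamma^*$ be the covariance of a KSIC projection of $\Sigma$, and let $\hat\Gamma=(\hat L\hat L^\top)^{-1}$. The triangle inequality through $\Sigma$ gives $d(\Gamma,\Gamma^*)^2\le4\Delta$. By (14), $\mathrm{KL}(\Gamma\,\|\,\Gamma^*)=O(\Delta)$.

The KSIC projection of a separable target is the product of its marginal SIC projections (Zhan and Katzfuss, 2026, Proposition 5). Hence $\mathrm{KL}(\Gamma\,\|\,\hat\Gamma)\le\mathrm{KL}(\Gamma\,\|\,\Gamma^*)$, and (14) also applies to $\Gamma,\hat\Gamma$.

Change coordinates so that $\Gamma=I$, and put $W=\hat\Gamma^{-1}-I$. Then $\|W\|=O(1)$ and $\|W\|_F^2=O(\Delta)$. Whenever $I+sW\succ0$,
$$\mathrm{KL}\big(\Sigma\,\|\,(I+sW)^{-1}\big)=\mathrm{KL}(\Sigma\,\|\,I)+\frac s2\operatorname{tr}\{(\Sigma-I)W\}+\frac12\operatorname{tr}h(I+sW).$$
At $s=-1/(2+2\|W\|)$, nonnegativity of the left side bounds $\operatorname{tr}\{(\Sigma-I)W\}$ above by $O(\Delta)$. At $s=1$, the identity then gives $\mathrm{KL}(\hat L)=O(\Delta)$. ∎
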